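# Priming against an Adversary: The Minimax Rates of Learning with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platform whose reward and feedback depend, through an arbitrary known rule, on its last few actions and on an outcome chosen by an oblivious adversary. The model covers wear-in, wear-out, switching costs and their combinations. Without memory, every nontrivial finite game has minimax regret exponent $1/2$, $2/3$ or $1$. We show that with memory the positive rational exponents are exactly $1/2$, $1$ and **all rationals in $[3/5,2/3]$**. Infinitely many of them occur under bandit feedback. We also give a finite linear-algebraic test that decides whether $\tilde O(\sqrt T)$ regret is possible. For priming, the test yields sharp thresholds. If wear-in needs at most $d$ plays and $d$ is at most half the window, a simple algorithm has regret $O(\sqrt{dKT\log T})$. Past that threshold the regret is $\tilde\Theta(T^{2/3})$.

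## 1 INTRODUCTION

An advertisement may have to be seen several times before it works (wear-in), and may stop working when it is seen too often (wear-out). Agrawal and Tulabandhula (2020) introduced these priming effects into stochastic bandits. They asked for a theory of general temporal dependence, for adversarial versions of their model, and for algorithms that handle several effects at once. We address these questions for dependence on past actions.

For stochastic rewards that depend on recent play counts, $\sqrt T$ regret is now known (Awasthi et al., 2022; Malik et al., 2022). For adversarial rewards, batching gives $O(T^{2/3})$ policy regret under bounded memory (Arora et al., 2012). This exponent is necessary for bandits with switching costs (Dekel et al., 2014a; Gan, 2026) and for some composite losses (Dekel et al., 2014b).

Extra feedback can restore $\sqrt T$. Shi et al. (2022) show this when two arms are observed at once. Following Arora et al. (2019), Cesa-Bianchi et al. (2026) characterize all feedback graphs under switching costs. Theirs is the closest earlier classification. In it, memory enters only as a charge for changing arms.

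These results share their exponents with finite partial monitoring, where only $0$, $1/2$, $2/3$ and $1$ occur (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Other exponents are known for infinite outcome sets and for Rustichini's weaker benchmark (Lattimore, 2022). We show that one round of memory produces them in finite games, against the best constant arm.

**Our Results and Techniques:** Table 1 lists the rates.

| Setting | Minimax regret |
|---|---|
| Wear-in, $2d\le N+1$ | $O(\sqrt{dKT\log T})$ |
| Wear-in, $2d>N+1$ | $\tilde\Theta(T^{2/3})$ |
| Any nontrivial game whose ties are all resolvable | $\tilde\Theta(\sqrt T)$ |
| Any other nontrivial learnable game | between $\tilde\Omega(T^{3/5})$ and $\tilde O(T^{2/3})$ |
| Boosting games (bandit feedback) | $\tilde\Theta(T^{(4k-1)/(6k-1)})$, $k=1,2,\dots$ |
| Chain games (memory one) | $\tilde\Theta(T^\alpha)$, any rational $\alpha\in(3/5,2/3)$ |

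*Table 1: Rates proved in this paper.*

The upper bounds share one idea. An outcome sequence that makes estimates noisy must be correlated in time, and the platform can bet on that correlation. The exponent measures how much of the noise the bets pay for. The lower bounds hide the better schedule behind noise on which bets earn almost nothing.

We borrow log-barrier mirror descent (Foster et al., 2016; Wei and Luo, 2018) and the transfer of probability along improving paths (Lattimore and Szepesvári, 2019). Hiding a gap behind multi-scale noise is due to Dekel et al. (2014a). Gan (2026) also compares averages on the two sides of a random switch. Our chain of quadratic inequalities resembles examples in semidefinite programming (Sturm, 2000).

## 2 PROBLEM DEFINITION

**Games with Memory:** A game has a set $\mathcal K$ of $K\ge2$ arms, a memory $N\ge1$ and a finite outcome set $\mathcal O$. Each *window* $e\in\mathcal K^{N+1}$ has a reward vector $r_e\in\mathbb R^{\mathcal O}$ and signal laws $\Phi_e(\cdot\mid o)$ on a finite set. The platform knows these.

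An adversary fixes $o_1,\dots,o_T$ in advance. In round $t$ the platform plays $J_t$, which forms the window $e_t=(J_{t-N},\dots,J_t)$. Arms before round 1 are fixed arbitrarily. The platform earns $r_{e_t}(o_t)$ in expectation and sees only a signal drawn from $\Phi_{e_t}(\cdot\mid o_t)$. Under *bandit feedback*, the signal is the realized reward.

**Priming Effect:** Here $o_t=(R_{t,j})_j\in\{0,1\}^K$, and $R_j$ denotes the $j$th coordinate function. The reward and the signal are
$$X_t=R_{t,J_t}\,\mathbb I\big[D_t\le \#\{s\in[t-N,t]:J_s=J_t\}\le Z_t\big],$$
where the thresholds $D_t,Z_t\in\{1,\dots,N+1\}$ are drawn afresh each round from a fixed law.

**Goal:** Windows are the edges of a directed graph on $\mathcal K^N$, and periodic schedules are its closed walks. The *mean* $\bar r_\pi$ of a closed walk $\pi$ is the average of $r_e$ along it. This is its expected reward vector from a uniformly random starting position. The minimax regret is
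$$\mathcal R_T=\inf_{\text{platform}}\ \max_{o_1,\dots,o_T}\Big(\max_\pi\sum_t\bar r_\pi(o_t)-\mathbb E\sum_t r_{e_t}(o_t)\Big).$$
For a distribution $x$ on $\mathcal O$, put $\rho(x)=\max_\pi\langle\bar r_\pi,x\rangle$. With i.i.d. outcomes of law $x$, no policy earns more than $T\rho(x)+O(1)$ (Lemma 8). So the benchmark matches the optimal policy of the stochastic model.

*Notation:* Positive constants $c,C$ depend only on the game and may change between lines. Tildes hide powers of $\log T$. We write $\nabla u_t=u_t-u_{t-1}$ and $\Phi_ex=\sum_ox(o)\Phi_e(\cdot\mid o)$. Let $S_e$ be the span of the functions $o\mapsto\Phi_e(\mathsf s\mid o)$ over signals $\mathsf s$. It consists of the functions that have an unbiased estimator at window $e$, and it contains the constants.

## 3 WEAR-IN EFFECT

Let $Z_t=N+1$, and let $d$ be the largest possible value of $D_t$.

**Benchmark Policy:** Every mean has the form $\sum_jp_jR_j$ with $p_j\ge 0$ and $\sum_jp_j\le1$. The benchmark is therefore the best constant arm.

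> **Algorithm 1 (Watch-or-Bet).** Start with $q$ uniform on $\mathcal K$. Each phase has $d+n$ pairs of rounds.
>
> 1. Draw $i,j$ independently from $q$. To *interleave* a pair of rounds, play $i$ and $j$ in a fresh random order. Interleave $d$ warm-up pairs. If the $l$th later pair is interleaved, let $\hat z_l$ be the reward in $j$'s round minus the reward in $i$'s round.
> 2. With probability $1/2$, *watch*. Interleave all $n$ pairs and set $\xi=\frac2n\sum_l\hat z_l$.
> 3. Otherwise, *bet*. Draw $\tau$ uniformly from $\{1,\dots,n\}$ and interleave through pair $\tau$. Finish the phase on $j$ with probability $(1+\hat z_\tau)/2$, and on $i$ otherwise. Set $\xi=0$.
> 4. Update $q$ by the log-barrier step of Lemma 7, with $\eta=1/16$ and loss $\xi/q_i$ on arm $i$.

**Theorem 1.**

(a) If $2d\le N+1$, Algorithm 1 with $n=\lceil\sqrt{dT/(K\log T)}\rceil$ has regret at most $C\sqrt{dKT\log T}$.

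(b) If $D_t\equiv d\ge2$, $K\ge16N/d$ and $T\ge dK$, then $\mathcal R_T\ge c\sqrt{dKT}$.

(c) If $2d>N+1$, then $\mathcal R_T=\tilde\Theta(T^{2/3})$.

The constants in (a) and (b) are absolute.

Thus it is enough that two arms can be kept worn in together, however many arms there are. Part (a) rests on the following lemma.

**Lemma 1.** Let $2d\le N+1$, and let $\mu_i$ be the average base reward of arm $i$ in the last $2n$ rounds of a phase. Given $i$ and $j$, we have $\mathbb E\xi=\mu_j-\mu_i$. The expected reward in those rounds is at least $n(\mu_i+\mu_j)+\frac n8\mathbb E\xi^2-\frac12$.

**Outline of the proof:** With $\delta=\mu_j-\mu_i$, watching has second moment $O(\delta^2+1/n)$, and betting earns about $n\delta^2/2$. The earnings cancel the second-order term of mirror descent, which allows a constant learning rate. All full proofs are in the appendix.

## 4 WEAR-IN, WEAR-OUT AND GENERAL EFFECTS

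**Benchmark Policy:** The *cell* of a mean $a$ is $\{x:\langle a,x\rangle=\rho(x)\}$. Let $\mathcal A$ be the finite set of means whose cells are full-dimensional in the simplex. The benchmark is always attained in $\mathcal A$. A *tie* is a pair of distinct $a,b\in\mathcal A$ whose cells share a facet.

The *critical graph* $G_{ab}$ consists of the edges of closed walks whose means lie in the segment $[a,b]$. Let $P$ be the least common multiple of the periods of its strongly connected components. Lift $G_{ab}$ by recording time modulo $P$, so that edge $(e,i)$ goes from $(\mathrm{tail}(e),i)$ to $(\mathrm{head}(e),i+1)$. The strongly connected components of the lift are the *modes*.

The *profile* of a closed walk in the lift is $(g_i)_{i\in\mathbb Z_P}$, where $g_i$ is the average of $r_e$ over its edges of the form $(e,i)$. Let $\mathcal D$ be the span of all differences of profiles. For a mode $M$, let
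$$\mathcal S_M=\Big\{(f_i)_{i\in\mathbb Z_P}:\ f_i\in\textstyle\sum_{e:(e,i)\in M}S_e\text{ for all }i\Big\}.$$

**Definition 1.** A tie is *observable* if $a-b\in\sum_eS_e$, the sum being over all windows. It is *resolvable* if, for some mode $M$, some $f\in\mathcal D\cap\mathcal S_M$ has $\sum_if_i\ne0$.

Informally, a tie is resolvable if a single mode can measure a quantity that averages to the gap and on which the platform can bet. Simple cycles suffice to compute $\mathcal D$, so the test is finite. Resolvable ties are observable, because $\sum_if_i$ is a multiple of $a-b$ by Lemma 8(ii).

**Theorem 2.** Every finite game with memory falls into exactly one of these cases, with bounds holding for large $T$.

(a) There is no tie, and $|\mathcal R_T|\le C$.

(b) There are ties and all are resolvable. Then $c\sqrt T\le\mathcal R_T\le C\sqrt{T\log T}$.

(c) All ties are observable and some tie is not resolvable. Then $\tilde\Omega(T^{3/5})\le\mathcal R_T\le\tilde O(T^{2/3})$.

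(d) Some tie is not observable. Then $\mathcal R_T=\Theta(T)$.

Two families show that the whole interval in (c) is needed.

*Boosting game of order $k\ge1$.* An arm is an ad $j\in\{1,2\}$ together with an intensity $u\in\{\pm1\}$. The memory is $k$, outcomes lie in $\{0,1\}^2$, and the reward and signal are
$$X_t=R_{t,j_t}\big(1+2^{-k-2}\nabla^ku_t-\tfrac12\mathbb I[j_t\ne j_{t-1}]\big).$$
For $k=1$, a new ad needs one round to wear in, and a boost borrows attention from the next round.

*Chain game with integers $0<m<n$.* An outcome is $(y_0,\dots,y_n,y')\in\{\pm1\}^{n+2}$. The *tests* are the following pairs of linear forms, each taken in both orders:
$$(y_i,\,y_{i+1})\ \ (0\le i<n),\qquad(y_{i-1}+y_i,\ y_{i+1}-y_i)\ \ (0<i<n),\qquad(y_n,\,y_n).$$
An arm is a channel together with an intensity $u\in\{\pm1\}$, and the memory is one. Channel 1 pays and shows $y_m$. Channel 2 pays and shows $y'$. Each test $(p,p')$ has a channel that pays $y_m+\frac18p'\nabla u_t$ and shows only a random sign of mean $p/2$. Changing channel costs $1$.

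**Theorem 3.** In both families the benchmark is the best constant arm, and $\mathcal R_T=\tilde\Theta(T^{(2-\gamma)/(3-\gamma)})$. Here $\gamma=1/(2k)$ for the boosting game and $\gamma=m/(2n)$ for the chain game.

**Corollary 1.** A rational $\alpha>0$ satisfies $\mathcal R_T=\tilde\Theta(T^\alpha)$ for some finite game with memory if and only if $\alpha\in\{1/2,1\}\cup[3/5,2/3]$. Memory one suffices.

The test can also be evaluated when wear-in and wear-out act together.

**Corollary 2.** Consider priming with $K\ge3$ and constant thresholds $D,Z$. Put $F=N+1-Z$ and assume $2\le D\le F\le Z$. Then $\mathcal R_T=\tilde\Theta(\sqrt T)$ if $2D\le F$, and $\mathcal R_T=\tilde\Theta(T^{2/3})$ otherwise.

The upper bounds use a general form of Lemma 1.

**Definition 2.** A *duel* of length $L$ and strength $\theta\in[1,L]$ for a tie $(a,b)$ plays $L$ rounds from any history and outputs $\xi$ with $|\xi|\le C$. For some fixed $\bar a\in[a,b]$, and for every outcome sequence with empirical distribution $x$, it satisfies
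$$|\mathbb E\xi-\langle a-b,x\rangle|\le C/L,\qquad\mathbb E[\text{reward}]\ge L\langle\bar a,x\rangle+c\,\theta\,\mathbb E\xi^2-C.$$

**Lemma 2.** If every tie has such a duel, then $\mathcal R_T\le C(L^2\theta^{-1}\log T+T/L)$.

**Lemma 3.** For every $L$, observable ties have duels of strength $1$, and resolvable ties have duels of strength $L$.

**Lemma 4.** Let $B\ge2$ be an integer. The boosting game has a duel with $L=B^{2k}$ and $\theta=B$. The chain game has one with $L=B^2$ and $\theta=B^{m/n}$.

**Outline of the proofs:** Lemma 2 runs mirror descent over phases, with one duel per phase. Lemma 3 watches in a mode and bets on what that mode measures. In Lemma 4 the estimate is noisy when averages over $B$ rounds fluctuate. Setting the intensity by a linear filter of past signals turns those fluctuations into reward.

The lower bounds use perturbations that imitate a gap inside a mode.

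**Definition 3.** A tie has *masks of order* $k\in\{1,2,\dots,\infty\}$ if there are $v\in\mathbb R^{\mathcal O}$, with $\sum_ov(o)=0$ and $\langle a-b,v\rangle=2$, and for each mode $M$ a $P$-periodic sequence $w^M_t\in\mathbb R^{\mathcal O}$, such that:

1. $\Phi_ew^M_t=\Phi_ev$ whenever $(e,t\bmod P)\in M$.
2. Along every sequence of plays, $\langle r_{e_t},w^M_t\rangle=\kappa_t+\nabla^k\psi_t+O(\mathbb I[e_t\notin G_{ab}])$.

Here $\kappa_t$ does not depend on the plays, and $\psi_t$ is a uniformly bounded function of the plays up to time $t$. For $k=\infty$ the term $\nabla^k\psi_t$ is absent.

**Lemma 5.** Masks of order $k$ imply $\mathcal R_T=\tilde\Omega(T^{(2-\gamma)/(3-\gamma)})$ with $\gamma=1/(2k)$, where $\gamma=0$ if $k=\infty$.

**Lemma 6.** The same lower bound holds in the chain game with $\gamma=m/(2n)$.

**Outline of the proofs:** We add Gaussian noise whose predictable part is too small to exploit. The platform then learns the sign of the gap only by leaving the critical graph, and it pays for each such step. In the chain game the noise levels decrease geometrically along the chain. This makes the two sides of every test except $(y_n,y_n)$ independent.

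## 5 CONCLUSION

We characterized $\sqrt T$ regret for all finite games with memory and determined which rational exponents occur. For priming, the characterization gives explicit thresholds.

We do not compute the exponent of every game in case (c) of Theorem 2, or show that it always exists and is rational. We also do not know the full set of exponents under bandit feedback. The constants in Theorem 2 may be very large in $N$. Unknown rules, and rules that depend on past rewards, are not covered.

## A APPENDIX

### A.1 PRELIMINARIES

To follow a walk, the platform plays its arms. After $N$ rounds its windows agree with those of the walk, so a change of walk alters the reward by $O(1)$.

**Lemma 7 (log-barrier).** Let $\mathcal B(q,q')=\sum_a(q_a/q'_a-1-\log(q_a/q'_a))$. Let $q^1$ be uniform on $A$ points, and let $q^{s+1}$ minimize $\eta\langle q,\hat\ell^s\rangle+\mathcal B(q,q^s)$ over distributions. Suppose $\hat\ell^s$ is zero except for one entry $\xi_s/q^s_a$ in some coordinate $a$, where $\eta|\xi_s|\le1/2$. Suppose its conditional mean $\ell^s$ is bounded. Over at most $T$ steps, every $a^*$ satisfies
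$$\mathbb E\sum_s(\langle q^s,\ell^s\rangle-\ell^s_{a^*})\le\frac{A\log T}\eta+\eta\sum_s\mathbb E\xi_s^2+C.$$

*Proof.* The optimality condition for $q^{s+1}$ gives, for any positive distribution $u$,
$$\eta\langle q^s-u,\hat\ell^s\rangle=\mathcal B(u,q^s)-\mathcal B(u,q^{s+1})+\big[\eta\langle q^s-q^{s+1},\hat\ell^s\rangle-\mathcal B(q^{s+1},q^s)\big].$$
Maximizing the bracket over all positive vectors gives $\eta\xi_s-\log(1+\eta\xi_s)\le\eta^2\xi_s^2$. Sum with $u=(1-1/T)\delta_{a^*}+q^1/T$, for which $\mathcal B(u,q^1)\le A\log T$. ∎

A *route system* consists of a root in $\mathcal A$ and, for each $a\in\mathcal A$, a simple path of ties from $a$ to the root.

**Lemma 8 (geometry).**

(i) Every walk satisfies $\sum_{t\le T}\langle r_{e_t},x\rangle\le T\rho(x)+C$.

(ii) Let $x$ be in the relative interior of the facet of a tie $(a,b)$. Then $x$ has full support, and every closed walk in $G_{ab}$ has mean in $[a,b]$. A walk with $\nu$ steps outside $G_{ab}$ satisfies $\sum_{t\le T}\langle r_{e_t},x\rangle\le T\rho(x)-c\nu+C$.

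(iii) For every $x$, some route system has $\langle\cdot,x\rangle$ nondecreasing along all its paths.

*Proof.* (i) Decompose the walk into simple cycles and a path of bounded length.

(ii) The vector $a-b$ takes both signs, so its hyperplane meets the interior of the simplex. Hence $x$ has full support.

A mean that is optimal at $x$ is at most $a$ on the facet, with equality at a relative interior point. It therefore agrees with $a$ on the facet and equals $a+\lambda(b-a)$ for some $\lambda$. Comparison with $\rho$ inside the two cells gives $0\le\lambda\le1$. So the means optimal at $x$ are exactly those in $[a,b]$.

Given a closed walk in $G_{ab}$, add up one optimal closed walk through each of its edges, with multiplicity. The sum is the given walk plus a nonnegative circulation. Neither part has average value above $\rho(x)$, so both are optimal.

Finally, each of the finitely many simple cycles not contained in $G_{ab}$ is strictly suboptimal at $x$. The decomposition in (i) gives the inequality.

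(iii) Let $x$ be interior to a cell. Join a generic interior point of the cell of $a$ to $x$. The segment changes cells only across facets. When it passes from $b$ to $b'$, the affine function $\langle b'-b,\cdot\rangle$ turns positive, so it is positive at $x$. Other points $x$ follow by taking limits, since there are finitely many route systems. ∎

Any $f\in\sum_eS_e$ can be *probed* in round $\tau$. Write $f=\sum_ef_e$ with $f_e\in S_e$, draw a window $e$ uniformly, and play its arms in rounds $\tau-N,\dots,\tau$. Then $K^{N+1}$ times the estimator of $f_e$ is a bounded unbiased estimate of $f(o_\tau)$. A probe costs $O(1)$.

**Lemma 9 (betting).** On an interval of $n$ rounds, let two randomized non-adaptive schedules have expected rewards $\mu_t\pm z_t$. Suppose $z_t=f_t(o_t)$, with known $f_t$ from a fixed finite subset of $\sum_eS_e$. Then some procedure earns at least $\sum_t\mu_t+\frac cn(\sum_tz_t)^2-C$ in expectation.

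*Proof.* Follow one of the schedules, chosen by a fair coin, until a uniformly random round $\tau$. Probe there to get $\hat z_\tau$ with $|\hat z_\tau|\le C_0$. If $\tau\le N$, use $\hat z_\tau=0$ instead. Then follow a fresh copy of schedule $\pm$ with probability $(1\pm\hat z_\tau/C_0)/2$. Up to $O(1)$, the gain over $\sum_t\mu_t$ is
$$\frac1{C_0n}\sum_{\tau<t}z_\tau z_t=\frac{(\sum_tz_t)^2-\sum_tz_t^2}{2C_0n}.\qquad∎$$

For a centered Gaussian vector $Y$ with nonsingular covariance $\Sigma$, write $\|h\|_Y^2=h^\top\Sigma^{-1}h$. If $Y=\sum_ig_i\phi_i$ with independent standard normal $g_i$, and $h=\sum_ic_i\phi_i$, then $\|h\|_Y^2\le\sum_ic_i^2$. Write $V(h)=\sum_{t\ge1}|\nabla h_t|$, with $h_t=0$ for $t\le0$.

**Lemma 10 (adaptive shifts).** Fix a deterministic platform. Suppose the law of the signal in round $t$ depends only on $t$, $e_t$, $Y_t+\chi h_t$ and randomness independent of $Y$. Suppose $h_t$ is a function of earlier signals. Then the laws $\mathbb P_\chi$ of the signals satisfy $\mathrm{KL}(\mathbb P_\chi\|\mathbb P_0)\le\frac12\mathbb E_\chi\|h\|_Y^2$ for $\chi=\pm1$. For several independent shifted vectors, the bounds add.

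*Proof.* Adjoin $Y+\chi h$ and the independent randomness to the signals. The log-likelihood ratio is then $\chi h^\top\Sigma^{-1}Y+\frac12\|h\|_Y^2$. Write $\Sigma^{-1}=A^\top A$ with $A$ lower triangular. The signals before round $t$ determine $(Ah)_t$, whereas $(AY)_t$ is centered and independent of them. So the first term has mean zero. Apply data processing. With several vectors, the log-likelihood ratios add. ∎

For the lower bounds, fix a tie, a point $x$ as in Lemma 8(ii), and a zero-sum $v$ with $\langle a-b,v\rangle=2$. Put $\sigma=\log^{-4}T$ and
$$x_t=x+\chi\epsilon v+\omega_t.$$
Here $\chi$ is a fair sign. The $\omega_t$ are centered, jointly Gaussian, zero-sum vectors, independent of $\chi$, with coordinate variances $O(\sigma^2\log T)$.

In the *ideal game*, round $t$ pays $\langle r_{e_t},x_t\rangle$. Its signal has law $\Phi_{e_t}x_t$, or a fixed default law if that is not a probability vector. Let $\nu$ count the rounds with $e_t\notin G_{ab}$.

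**Lemma 11.** Let $\gamma\in[0,1/2]$. Suppose that, uniformly over deterministic platforms, the ideal game satisfies
$$\mathbb E\sum_t\langle r_{e_t},\omega_t\rangle\le o(1)\,(\epsilon T+\mathbb E\nu+1),\tag{E}$$
$$\mathrm{KL}(\mathbb P_\chi\|\mathbb P_0)\le C\epsilon^{2-\gamma}(\mathbb E_\chi\nu+1)\log^9T.\tag{I}$$
There is $c_0>0$ such that, for large $T$, the condition $T^{-1/2}\le\epsilon\le c_0(T\log^9T)^{-1/(3-\gamma)}$ implies $\mathcal R_T\ge\epsilon T/2$.

*Proof.* Except with probability $T^{-10}$, all $x_t$ are distributions. In that case the adversary draws $o_t\sim x_t$ independently, and otherwise it uses any fixed sequence. By Cauchy–Schwarz, expected rewards differ from those of the ideal game by $o(1)$. Against this random adversary, deterministic platforms suffice.

Using $a$ when $\chi=1$ and $b$ when $\chi=-1$, the benchmark earns at least $T\rho(x)+\epsilon T$. By Lemma 8(ii) and (E), the platform earns at most
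$$T\rho(x)-c\,\mathbb E\nu+C\epsilon T\,\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})+o(1)(\epsilon T+\mathbb E\nu)+C.$$
By Pinsker's inequality, (I) and the AM–GM inequality, the third term is at most $\frac c2(\mathbb E\nu+1)+C\epsilon^{4-\gamma}T^2\log^9T$. The regret is thus at least $\epsilon T(1-o(1)-Cc_0^{3-\gamma})-C$. ∎

### A.2 ADDITIONAL PROOFS

**Proof of Lemma 1.** After the warm-up, every window contains the preceding $d-1$ pairs. Each of those pairs contains the current arm, so every play is paid.

Let $z_l$ be half the sum of $R_{t,j}-R_{t,i}$ over pair $l$. Then $\sum_lz_l=n\delta$ with $\delta=\mu_j-\mu_i$. The $\hat z_l\in[-1,1]$ are independent with means $z_l$. Hence $\mathbb E\xi=\delta$ and $\mathbb E\xi^2\le2\delta^2+2/n$.

Watching earns $n(\mu_i+\mu_j)$. Betting earns a further $\frac1n\sum_{\tau<l}z_\tau z_l\ge(n\delta^2-1)/2$. The overall gain is at least $(n\delta^2-1)/4\ge\frac n8\mathbb E\xi^2-\frac12$. ∎

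**Proof of Lemma 2.** Let $A=|\mathcal A|$. For a route system $\Pi$ and $a\in\mathcal A$, define a phase of $L$ rounds as follows. Draw $i$ uniformly from $\{1,\dots,A\}$.

- If the path from $a$ has an $i$th step $b\to b'$, run the duel that estimates $b'-b$. Let $\zeta$ be $A$ times its output.
- Otherwise, follow a closed walk of mean $a$ from a random position, and let $\zeta=0$.

If $x$ is the empirical distribution of the phase, then
$$\mathbb E\zeta=\langle\mathrm{root}(\Pi)-a,x\rangle+O(1/L),\qquad\mathbb E[\text{reward}]\ge L\langle\bar a_\Pi,x\rangle+c\theta\,\mathbb E\zeta^2-C,$$
where $\bar a_\Pi$ is a fixed convex combination of the vertices on the path from $a$.

Let $q$ be a distribution on $\mathcal A$. By Lemma 8(iii), for each $x$ some $\Pi$ has $\sum_aq_a\langle\bar a_\Pi-a,x\rangle\ge0$. By the minimax theorem, one law on route systems achieves this in expectation for all $x$.

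In each phase, draw $\Pi$ from that law and, independently, $a\sim q$. Run the phase and update $q$ by Lemma 7 with loss $\zeta/q_a$ on $a$. The mean loss of each $a$ is $-\langle a,x\rangle+O(1/L)$, plus a term common to all $a$. The expected reward is at least $L\sum_aq_a\langle a,x\rangle+c\theta\,\mathbb E\zeta^2-C$.

Take $\eta=c'\theta/L$ with $c'$ small, and multiply the bound of Lemma 7 by $L$. The terms in $\mathbb E\zeta^2$ cancel. What remains is $CL^2\theta^{-1}\log T$, plus $O(1)$ per phase, plus $O(L)$ for an incomplete last phase. ∎

**Proof of Lemma 3.** For an observable tie, follow a closed walk of mean $a$ from a random position. Probe $a-b$ in a uniformly random round and output the estimate, or output $0$ if that round is among the first $N$. This duel has strength $1$.

For a resolvable tie, scale $f\in\mathcal D\cap\mathcal S_M$ so that $\frac1P\sum_if_i=a-b$. Write $f=\lambda(g^+-g^-)$, where $\lambda>0$ and $g^\pm$ are convex combinations of profiles. Draw $s$ uniformly from $\mathbb Z_P$, and put $z_t=f_{t+s}(o_t)$. Do each of the following with probability $1/2$.

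*Watch.* Follow the simple random walk on $M$. Start it in its stationary law conditioned on the residue, with round $t$ at residue $t+s$. Since $f\in\mathcal S_M$, importance weighting gives bounded estimates $\hat z_t$ with means $z_t$ for $t>N$. The chain is irreducible and its cyclic classes are the $P$ residues. So the covariances of the $\hat z_t$ decay exponentially in the lag. The output $\xi=\frac2L\sum_{t>N}\hat z_t$ therefore has bias $O(1/L)$, and
$$L\,\mathbb E[\xi^2\mid s]\le \frac CL\Big(\sum_tz_t\Big)^2+C.$$

*Bet.* A profile is realized by following its closed walk from a random position with the right residue. Apply Lemma 9 to schedules that realize $g^\pm_{t+s}$, and output $0$. The gain is at least $\frac cL(\sum_tz_t)^2-C$.

After averaging over $s$, the baseline reward vector in each branch is the same in every round. It is a convex combination of means of closed walks in $G_{ab}$, so it lies in $[a,b]$. Comparing the two bounds gives strength $L$. ∎

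**Proof of Lemma 4.** Over a maximal run on one ad or channel, the intensity terms telescope. For a fixed outcome law, they total at most half the cost of the switch that starts the run. Hence $\mathcal A=\{y,y'\}$, where $(y,y')=(R_1,R_2)$ in the boosting game and $y=y_m$ in the chain game. The critical windows are those without a switch. Both means are attained by constant arms that show their own reward. Call these the *plain arms*. Put $k=1$ for the chain game, so that $L=B^{2k}$ in both games.

Extend all sequences by zero outside $\{1,\dots,L\}$. Define $\bar p_\tau=\frac1B\sum_{s=0}^{B-1}p_{\tau+s}$ and the positive semidefinite form
$$Q(p,p')=\frac1L\sum_{\tau\in\mathbb Z}(\bar p_\tau-\bar p_{\tau-B})(\bar p'_\tau-\bar p'_{\tau-B}).$$

*Step 1: a filter.* We construct $\phi$, supported on $s\ge1$ with $\|\phi\|_1\le1$, such that all sequences $p,p'$ bounded by $2$ satisfy
$$\sum_t\big[p'_t\nabla^k(\phi*p)_t+p_t\nabla^k(\phi*p')_t\big]=c_1BQ(p,p')+O(1),\tag1$$
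where $c_1>0$ depends only on $k$.

Let $A(s)=\sum_t(p'_tp_{t-s}+p_tp'_{t-s})$, so $|A(s)|\le8L$. Let $\Gamma$ be the autocorrelation of the kernel with $B$ entries $1/B$ followed by $B$ entries $-1/B$. It is even, vanishes for $|s|\ge2B$, sums to zero, and has $|\Gamma|\le\Gamma(0)=2/B$. Put $G_0(s)=B\Gamma(s)\mathbb I[s\ge1]$. Then
$$BLQ(p,p')=\sum_sG_0(s)A(s)+O(L).$$

The scaled moment $\sum_sG_0(s)(s/B^2)^i$ equals $-1$ for $i=0$ and is $O(B^{1-i})$ for $1\le i<k$. All $k$ of these moments are thus bounded. Solving a fixed Vandermonde system gives $G_1$, supported on $\{B^2,2B^2,\dots,kB^2\}$ with $\|G_1\|_1\le C$, such that $G=G_0+G_1$ annihilates all polynomials of degree below $k$. Define
$$\phi_0(s)=\sum_{s'\le s}\binom{s-s'+k-1}{k-1}G(s').$$
Then $\nabla^k\phi_0=G$, and $\phi_0$ is bounded as follows.

- For $s\ge kB^2$, it vanishes.
- For $2B\le s<kB^2$, the binomial is a polynomial in $s'/B^2$ with coefficients $O(B^{2k-2})$. The bounds on the moments and on $G_1$ give $|\phi_0(s)|\le CB^{2k-2}$.
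- For $s<2B$, we have $|\phi_0(s)|\le CB^k$.

So $\|\phi_0\|_1\le C_1L$. Take $\phi=\phi_0/(C_1L)$. The left side of (1) equals $\sum_sG(s)A(s)/(C_1L)$, and $G_1$ contributes $O(1)$ to it. This proves (1).

*Step 2: earning from fluctuations.* We show that some procedure earns at least
$$\sum_ty(o_t)+c\,\theta\,Q(y,y)-C.\tag2$$
In the boosting game, stay on ad 1 and draw $u_t$ with mean $(\phi*y)_t$. Then (1) gives (2).

In the chain game, stay in the channel of a test, taken in a random order. Draw $u_t$ with mean $\beta(\phi*\hat p)_t$, where $\hat p$ is the signal and $\beta\in[-1,1]$. By (1), the gain over $\sum_ty(o_t)$ is $\frac{c_1}{32}\beta BQ(p,p')+O(1)$. Randomizing over tests, we can gain $cB$ times any combination of their $Q$-values with bounded coefficients, up to $O(1)$. One such combination is
$$E_i:=Q(y_i,y_i)-Q(y_{i-1},y_{i+1})=Q(y_i,y_{i+1})-Q(y_{i-1},y_i)-Q(y_{i-1}+y_i,\,y_{i+1}-y_i).$$

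Put $s_i=B^{i/n}Q(y_i,y_i)$. Positive semidefiniteness gives $B^{i/n}E_i\ge s_i-\frac12(s_{i-1}+s_{i+1})$. Let $\lambda_i=2\min(i,m)(n-\max(i,m))/n$. Summation by parts gives
$$B\Big[\frac mnQ(y_n,y_n)+\sum_{i=1}^{n-1}\lambda_iB^{i/n-1}E_i\Big]\ge s_m-\Big(1-\frac mn\Big)s_0.$$
The coefficients in the bracket are bounded, $s_0\le C$, and $s_m=\theta Q(y,y)$. This proves (2).

*Step 3: the duel.* Draw $\tau$ uniformly from $\{1-L,\dots,2L\}$, and put $z=y-y'$. Do each of the following with probability $1/3$.

1. Run the procedure of Step 2 and output $0$.
2. Apply Lemma 9 to the plain arms on the rounds of $[\tau,\tau+B)$ that lie in the phase. Elsewhere play one plain arm, chosen by a fair coin. Output $0$.
3. Order the plain arms at random. Play the first before $\tau$ and the second from $\tau$ on. Output $9(\bar y_{\tau-B}-\bar y'_\tau)$ if $y$ is first, and $9(\bar y_\tau-\bar y'_{\tau-B})$ otherwise.

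Then $\mathbb E\xi=\frac1L\sum_tz_t$. The two differences in option 3 equal $\bar z_\tau-(\bar y_\tau-\bar y_{\tau-B})$ and $\bar z_{\tau-B}+(\bar y_\tau-\bar y_{\tau-B})$. Hence
$$\mathbb E\xi^2\le CQ(y,y)+\frac CL\sum_\tau\bar z_\tau^2.$$
The gain over the baseline $\frac23y+\frac13y'$ is at least $c\theta Q(y,y)+\frac{cB}L\sum_\tau\bar z_\tau^2-C$. Since $\theta\le B$, this is a duel of strength $\theta$. ∎

**Proof of Lemma 5.** For finite $k$, take $\epsilon=B^{-2k}$ with $B$ an integer. For $k=\infty$, take $B=1$. In both cases choose $\epsilon$ within a constant factor of the upper limit in Lemma 11. Note that $B=\epsilon^{-\gamma}$.

For $0\le j\le H=\lceil\log_2T\rceil$, let $\ell_j=2^jB$ and $\tau_j=B\ell_j$. With all $g$'s independent standard normals, define
$$U^j_0=0,\qquad U^j_t=(1-1/\tau_j)U^j_{t-1}+\sigma\tau_j^{-1/2}g^j_t,\qquad W_t=\sigma g_t+\sum_jU^j_t.$$
Each $U^j_t$ has variance at most $\sigma^2$. Take an independent copy $W^M$ for every mode, and set
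$$\omega_t=\sigma g'_tv+\sum_MW^M_tw^M_t.$$
These vectors are zero-sum by the first mask condition.

*Condition (I).* Let $h^M_t=\mathbb I[(e_t,t\bmod P)\in M]$. By the first mask condition, $\Phi_{e_t}x_t$ depends on $\chi$ and the noise only through the variables $W^M_t+\chi\epsilon h^M_t$ and $\sigma g'_t+\chi\epsilon\,\mathbb I[e_t\notin G_{ab}]$. The last shift has squared norm $\epsilon^2\nu/\sigma^2$. Consecutive critical edges lie in the same mode, so $V(h^M)\le2\nu+1$. By Lemma 10, it suffices to show that binary sequences $h$ satisfy
$$\|h\|_W^2\le C\sigma^{-2}BV(h)\log T.$$

Let $A^j$ be the backward moving average of $h$ of length $\ell_j$. Put $A^{H+1}=0$ and $h^j=A^j-A^{j+1}$. With $V=V(h)$, we have $\|h-A^j\|_1\le\ell_jV$, $\|\nabla A^j\|_1\le V$ and $\|\nabla A^j\|_\infty\le1/\ell_j$. It follows that
$$\|h-A^0\|_2^2\le BV,\qquad\|\nabla h^j\|_2^2\le4V/\ell_j,\qquad\|h^j\|_2^2\le3\ell_jV.$$
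For $j=H$, the last bound uses $\ell_H\ge T$. Represent $h-A^0$ through the $g_t$, and $h^j$ through the $g^j_t$. This gives
$$\sigma^2\|h\|_W^2\le BV+\sum_j\tau_j\sum_t(\nabla h^j_t+h^j_{t-1}/\tau_j)^2\le BV+14(H+1)BV.$$

*Condition (E).* The terms with $g'_t$ or $\kappa_t$ have mean zero. Except with probability $T^{-10}$, we have $\max_t|W^M_t|\le1/\log T$. So the noncritical rounds contribute $o(1)(\mathbb E\nu+1)$. For finite $k$, the remaining term of each mode is
$$\sum_tW_t\nabla^k\psi_t=\sum_{t\le T-k}\psi_t\sum_{l=0}^k(-1)^l\binom klW_{t+l}+O(\max_t|W_t|).$$
The randomness up to round $t-1$ determines $\psi_t$. Given that randomness, the inner sum has mean $\sum_j\tau_j^{-k}(1-1/\tau_j)U^j_{t-1}$. Its expected absolute value is at most $2\sigma B^{-2k}=2\sigma\epsilon$. So (E) holds and Lemma 11 applies. ∎

**Proof of Lemma 6.** Take $\epsilon=B^{-2}$ with $B$ a power of two, within a constant factor of the upper limit in Lemma 11. Work with dyadic subintervals of $\{1,\dots,T'\}$, where $T'$ is the power of two in $(T,2T]$.

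*The noise.* For $2\le|I|\le B^2$, let $H_I$ be $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. Let $\Lambda_I(t)=|I|^{-1}\sum_{s\le t}H_I(s)$. These functions, together with the indicators $\mathbf 1_I$ for $|I|\ge B^2$, are the *atoms*. Each atom is supported on its interval and has variation at most $4$. Let $Y^0,Y^1$ be independent copies of
$$Y=\sigma\Big(\sum_{2\le|I|\le B}g_IH_I+\sum_{B\le|I|\le B^2}g'_I\Lambda_I+\sum_{|I|\ge B^2}g''_I\mathbf 1_I\Big).$$

Put $\lambda=B^{-1/(2n)}$ and $W^i=\lambda^iY^{i\bmod2}$ for $0\le i\le n$. Then add to $W^n$ independent centered Gaussian multiples of all the $H_I$ and $\Lambda_I$, so that their coefficients in $W^n$ have variances $\sigma^2/|I|$ and $\sigma^2|I|/B^2$ respectively. This is possible because $\lambda^{2n}=1/B$. Set
$$x_t(o)=2^{-n-2}\Big(1+\sum_iW^i_ty_i+(W^m_t-2\chi\epsilon)y'\Big).$$
This has the form required by Lemma 11, with $x$ uniform.

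*Condition (I).* Let $h_t$ indicate that channel 2 is played, so $V(h)\le\nu+1$. Signals depend on $\chi$ and $Y^{m\bmod2}$ only through $Y^{m\bmod2}_t-2\chi\epsilon\lambda^{-m}h_t$. Also $\lambda^{-2m}=\epsilon^{-\gamma}$. By Lemma 10, it suffices to show $\|h\|_Y^2\le C\sigma^{-2}V(h)\log T$ for binary $h$. Extend $h$ by its last value and expand it in four steps.

1. Give $\mathbf 1_I$ the coefficient $h(\max I)-h(\max I^+)$, where $I^+$ is the parent of $I$. The root gets $h(T')$. The remainder $h'$ vanishes at multiples of $B^2$.
2. Subtract the linear interpolant of $h'$ at multiples of $B$. It is a combination of the $\Lambda_I$ with $2B\le|I|\le B^2$. For $I=(s,s']$, the coefficient is $2h'(\frac{s+s'}2)-h'(s)-h'(s')$. The new remainder vanishes at multiples of $B$.
3. On each $I$ of length $B$, subtract the multiple of $\Lambda_I$ that makes the mean zero. The mean of $\Lambda_I$ on $I$ is $1/4$. So the coefficient is at most four times the variation of the remainder on $I$.
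4. Expand what is left in the $H_I$ with $|I|\le B$. Each coefficient is at most the variation on $I$.

Every remainder is bounded and has variation $O(V(h))$. All coefficients are therefore bounded, and at each scale their absolute values sum to $O(V(h))$. This proves the norm bound. It also shows that the covariance of $Y$ is nonsingular.

*Condition (E).* Every channel contributes $W^m_t$, which has mean zero. It remains to bound the intensity terms. There are at most $\nu+1$ maximal visits to a channel.

Consider a visit $[s,s']$ to the test $(p,p')$, and let $p'_t$ be $p'$ evaluated at $(W^i_t)_i$. By summation by parts, the visit contributes
$$\frac18\sum_{t=s}^{s'}u_t(p'_t-p'_{t+1})+O(\max_{i,t}|W^i_t|).$$
The signals before round $t$ determine both $u_t$ and whether $t$ belongs to the visit.

Except with probability $T^{-10}$, all atom coefficients are $O(\sigma\log T)$. We use this in the pathwise estimates below, where the exceptional event adds $o(1)$ to the total expectation. In particular, the boundary term is $o(1)$ per visit. Split the atoms into three groups.

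- *Indicators.* There are $O(T/B^2)$ of them, so they contribute $o(\epsilon T)$ over all visits.
- *Other atoms whose intervals start before $s$.* Only $O(\log T)$ of them extend into the visit. They contribute $o(1)$ per visit.
- *The remaining atoms*, which we call *new*. Their coefficients are independent of everything observed before round $s$.

For a test other than $(y_n,y_n)$, the coefficients of each atom in $p$ and in $p'$ are uncorrelated. For $(y_i,y_{i+1})$ they come from independent copies. For $(y_{i-1}+y_i,\,y_{i+1}-y_i)$ the covariance is a multiple of $\lambda^{i-1}\lambda^{i+1}-\lambda^{2i}=0$. Being jointly Gaussian, the coefficients are independent. During the visit the platform observes only $p$, so the new atoms contribute zero in expectation.

For the test $(y_n,y_n)$, partition $[s,T']$ into maximal dyadic intervals of length at most $B^2$. The visit reaches at most $C\log T+(s'-s)/B^2$ of them. Whether it reaches an interval $I$ is independent of the coefficients of the new atoms inside $I$.

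The normalized Haar functions inside $I$ are an orthonormal basis of the zero-sum sequences on $I$. By our choice of variances, the new atoms therefore sum on $I$ to
$$\zeta_t+\frac1B\sum_{t'\in I,\ t'\le t}\zeta'_{t'}.$$
Here $\zeta$ and $\zeta'$ are independent, and each is an i.i.d. $N(0,\sigma^2)$ sequence minus its average. Reveal all other coefficients, and the past of both sequences, to the platform. For $t,t+1\in I$, exchangeability gives $\mathbb E[\zeta_t-\zeta_{t+1}\mid\zeta_{<t}]=0$. If $l$ rounds of $I$ remain after $t$, then
$$\mathbb E\big|\mathbb E[\zeta'_{t+1}\mid\zeta'_{\le t}]\big|=\frac1l\,\mathbb E\Big|\sum_{t'\le t}\zeta'_{t'}\Big|\le\frac\sigma{\sqrt l}.$$
These rounds contribute at most $2\sigma\sqrt{|I|}/B\le2\sigma$ in expectation per interval reached. The last round of $I$ contributes $O(\sigma\log^2T)$.

Summing over intervals and visits gives $O(\sigma\log^3T)(\mathbb E\nu+1+\epsilon T)$. This proves (E), and Lemma 11 applies. ∎

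**Proof of Theorem 1.** (a) We may assume $dK\log T\le T$, since otherwise the bound is trivial. By Lemma 1, the mean loss of arm $i$ in a phase is $\langle q,\mu\rangle-\mu_i$. The expected reward is at least $2n\langle q,\mu\rangle+\frac n8\mathbb E\xi^2-\frac12$. Multiply the bound of Lemma 7 by $2n$. As $2n\eta=n/8$, the second-order terms cancel. Counting the warm-ups and an incomplete phase, the regret is at most
$$CnK\log T+(2d+1)T/(2n)+2(d+n)\le C\sqrt{dKT\log T}.$$

(b) Split time into intervals of length $\ell=\lceil\sqrt{dKT}\rceil$, and let all base rewards be fair bits. Call a play *eligible* if its count is at least $d$. At the start of an interval, at most $2N/(d-1)\le K/4$ arms have more than $(d-1)/2$ plays in the last $N$ rounds. Any other arm needs at least $d/4$ ineligible plays in the interval before its first eligible one.

Suppose that every arm, in every full interval, has an eligible play with probability at least $1/2$. Then the regret is at least $\frac12\cdot\frac d4\cdot\frac K4\lfloor T/\ell\rfloor\ge c\sqrt{dKT}$.

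Otherwise, take an arm and an interval for which this fails, and raise that arm's rewards on that interval to $1$. Observations do not change until the arm has an eligible play there. With probability at least $1/2$ it has none, so the regret is at least $\ell/4$.

(c) All ties are observable. Lemmas 2 and 3 with $L\asymp T^{1/3}$ give the upper bound.

The critical closed walks of the tie $(R_1,R_2)$ use only arms 1 and 2, and all their counts are at least $d$. If such a walk uses both arms, each of its vertices contains at least $d-1$ copies of each arm. To see this, consider that arm's next play. Since $2(d-1)\ge N$, both counts are constant, so the next arm equals the oldest one in the vertex. The same holds trivially if only one arm is used. Each component has a closed walk through all its edges, so each component is a single cycle.

A mode $M$ therefore plays a determined arm $j(t)$ at each time $t$. Let $w^\circ=\delta_{(1,\dots,1)}-\delta_{(0,\dots,0)}$, so that $\langle R_j,w^\circ\rangle=1$ for all $j$. For any $v$ normalized as in Definition 3, set
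$$w^M_t=\langle R_{j(t)},v\rangle\,w^\circ.\tag3$$
Critical windows pay and show $R_{J_t}$, so these are masks of order $\infty$. Apply Lemma 5. ∎

**Proof of Theorem 2.** If there is no tie, Lemma 8(iii) gives $|\mathcal A|=1$. Following a closed walk with that mean from a random position has regret $O(1)$. Lemma 8(i) gives $\mathcal R_T\ge-C$.

The upper bounds in (b) and (c) follow from Lemmas 2 and 3, with $L\asymp\sqrt{T/\log T}$ and $L\asymp T^{1/3}$ respectively.

For the lower bound in (b), draw outcomes i.i.d. from a point $x$ as in Lemma 8(ii). The platform earns at most $T\rho(x)+C$. The benchmark earns at least
$$T\rho(x)+\tfrac12\mathbb E\Big|\sum_t(a-b)(o_t)\Big|\ge T\rho(x)+c\sqrt T.$$

For (d), take an unobservable tie and a vector $v\perp\sum_eS_e$ with $\langle a-b,v\rangle=2$. It is zero-sum. For a small fixed $\epsilon$, the i.i.d. laws $x\pm\epsilon v$ produce identically distributed signals. Averaged over the two signs, the platform earns at most $T\rho(x)+C$, and the benchmark earns at least $T\rho(x)+\epsilon T$.

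For the lower bound in (c), take an unresolvable tie and a zero-sum $v$ with $\langle a-b,v\rangle=2$. For each mode $M$, the vector $(v,\dots,v)$ is orthogonal to $\mathcal D\cap\mathcal S_M$. So it equals $w^M+w'$ with $w^M\perp\mathcal D$ and $w'\perp\mathcal S_M$. The relation $w'\perp\mathcal S_M$ is the first mask condition.

Since $w^M\perp\mathcal D$, the edge function $\langle r_e,w^M_i\rangle$ has the same average $\kappa$ on every closed walk of the lift. On a strongly connected graph, an edge function that sums to zero on all closed walks is a difference of vertex potentials. So $\langle r_e,w^M_i\rangle-\kappa=\psi(\text{head})-\psi(\text{tail})$ on every mode. Extend $\psi$ by zero, and put $\psi_t=\psi(\mathrm{head}(e_t),t+1)$. This gives masks of order $1$, and Lemma 5 yields $\tilde\Omega(T^{3/5})$. ∎

**Proof of Theorem 3.** The benchmark was identified in the proof of Lemma 4. That lemma gives strength $\theta=L^\gamma$, so Lemma 2 with $L\asymp T^{1/(3-\gamma)}$ gives both upper bounds.

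The boosting game has one mode for each ad. Use (3), with $j(t)$ the ad of the mode. Then $\langle r_{e_t},w^M_t\rangle$ is a constant multiple of $1+2^{-k-2}\nabla^ku_t-\frac12\mathbb I[j_t\ne j_{t-1}]$. These are masks of order $k$, so Lemma 5 applies. Lemma 6 handles the chain game. ∎

**Proof of Corollary 1.** Theorem 2 excludes all other values. Chain games give every rational in $(3/5,2/3)$, and the boosting game with $k=1$ gives $3/5$. Wear-in with $N=1$ gives $1/2$ for $d=1$ and $2/3$ for $d=2$. Two arms that pay $R_1$ and $R_2$ and give no feedback have exponent $1$. ∎

**Proof of Corollary 2.** Among any $N+1$ consecutive rounds, at most $Z$ plays of one arm are paid. So $\mathcal A$ consists of the vectors $(ZR_i+FR_j)/(N+1)$ with $i\ne j$, which are attained by repeating $i^Zj^F$. A tie exchanges either the first and second arms (if $Z>F$) or the second and third. All ties are observable.

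We use one fact about windows of length $w$. For $1\le s<w$, the periodic words $i^{s-1}j^{w-s}$ and $i^sj^{w-s}$ share a vertex and have coprime lengths. So their union is strongly connected and aperiodic. In these words, plays of $i$ have count $s$, and plays of $j$ have count $w-s$ or $w-s+1$.

*First and second arms.* Take $w=N+1$ and $s=Z$. All counts lie in $[D,Z]$, so both words are critical. Some mode therefore observes both arms at every residue. The constant sequence $a-b$ lies in $\mathcal D$, as one sees by averaging profiles over shifts. So the tie is resolvable.

*Second and third arms.* Let arm 1 be first, and let arms 2 and 3 be tied. On a critical closed walk, every play is paid and arm 1 has frequency $Z/(N+1)$. Every window therefore contains exactly $Z$ copies of arm 1, and its positions have period $N+1$. Deleting them leaves a fully paid wear-in sequence on arms 2 and 3, with window length $F$.

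Suppose $2D>F$. A vertex determines whether arm 1 is played next. If it is not, the argument for Theorem 1(c) determines the next arm. So every component is a single cycle, and (3) gives masks of order $\infty$. Lemma 5 and the upper bound of Theorem 2 give $\tilde\Theta(T^{2/3})$.

Suppose $2D\le F$. Take $w=F$ and $s=D$ on arms 2 and 3. By aperiodicity, there is a fully paid closed walk, of length divisible by $FP$, that plays both arms at every position modulo $FP$. Insert $Z$ plays of arm 1 before every $F$ steps. The result is critical. The pattern of arm 1 in its component has least period $N+1$, so $N+1$ divides $P$.

The mode of this walk observes $R_2$ and $R_3$ at every residue not used by arm 1. Let $f$ be the difference of the profiles of $1^Z2^F$ and $1^Z3^F$, in the same alignment. Then $f$ equals $R_2-R_3$ at those residues and zero elsewhere. So the tie is resolvable, and Theorem 2(b) applies. ∎
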